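# An exact cone-independent contraction criterion for generalized SOR-like iteration methods for absolute value equations associated with circular cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Lin's generalized SOR-like iteration methods for the absolute value equation $Ax+B|x|=b$ associated with circular cones. For every splitting $A=M-N$ and every parameter $\omega>0$, we give a necessary and sufficient condition for the iteration to contract in a Euclidean norm independent of the cone and of $b$, and we determine the infimum of the contraction factors. When the block sizes are prescribed, a scaled condition is sufficient for such a contraction and is necessary up to a factor $\pi/2$. The contraction factor equals the true global convergence factor, in the worst case over cones and right-hand sides, in three cases: $M=A$; nonnegative splittings with $\omega\le1$ and a sign condition on $M^{-1}B$; and symmetric splittings with $M$ positive definite and $B$ scalar. For symmetric $A$ and blockwise scalar $B$, we also prove a Householder–John type theorem with a best possible constant, which does not require unique solvability.

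**Keywords** Circular cone, absolute value equation, matrix splitting, contraction, convergence factor.

**MSC(2010)** 65F10, 65H10.

## 1. Introduction

We are concerned with the absolute value equation associated with circular cones (CCAVE)
$$F(x):=Ax+B|x|-b=0, \tag{1.1}$$
where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The unknown is partitioned as $x=(x_1,\dots,x_r)\in\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_r}$, and its absolute value is taken blockwise with respect to
$$\mathcal L=\mathcal L_{\theta_1}^{n_1}\times\cdots\times\mathcal L_{\theta_r}^{n_r},\qquad \mathcal L_\theta^m=\{(s,w)\in\mathbb R\times\mathbb R^{m-1}:\|w\|\le s\tan\theta\},\quad 0<\theta<\frac\pi2 .$$
Below, a *cone* is any such product, and a *single cone* is one with $r=1$. The choice $\theta_i=\pi/4$ gives the second-order cone equation of [9], and $n_i=1$ gives the standard absolute value equation (AVE). Newton-type methods for (1.1) can be found in [18, 26].

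The SOR-like iteration for AVE is due to Ke and Ma [11]. Its parameter was studied in [5], and a variant for second-order cones was given in [10]. Lin [15] extended it to (1.1) and to an arbitrary splitting $A=M-N$; see Method 3.1 below. With $\xi=\|M^{-1}\|$, $\eta=\|M^{-1}N\|$ and $\zeta=\|B\|$, let
$$T=\begin{pmatrix}|1-\omega|+\omega\eta&\omega\xi\\ \omega\zeta(|1-\omega|+\omega\eta)&|1-\omega|+\omega^2\xi\zeta\end{pmatrix}.$$
Theorems 3.1 and 3.2 of [15] show that the error contracts if $T$, or a certain diagonally similar matrix, has norm less than one. The contraction takes place in a Euclidean norm that depends neither on the cone nor on $b$. Lin observed convergence outside these hypotheses and asked for a more precise condition.

Weaker hypotheses are known for the componentwise absolute value. Applied to the present iteration, the results of Song and Song [25] and of Li, Chen and Han [14, Corollary 2] give convergence when
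$$0<\omega<2,\qquad \omega^2\|M^{-1}B\|<\bigl(1-\|I-\omega M^{-1}A\|\bigr)\bigl(1-|1-\omega|\bigr). \tag{1.2}$$
For $M=A$ and $B=-I$, Liu, Luo, Chen and Han [16] obtained the range $0<\omega<2/(1+\sqrt\nu)$, where $\nu=\|A^{-1}\|<1$. All these conditions are sufficient ones, obtained by replacing the blocks of the iteration by their norms.

In this paper we show that a contraction of the kind established in [15] exists *if and only if*
$$0<\omega<2,\qquad \rho(I-\omega M^{-1}A)<1,\qquad \max_{|\lambda|=1}\frac{\omega^2\,\bigl\|((\lambda-1)M+\omega A)^{-1}B\bigr\|}{|\lambda-1+\omega|}<1. \tag{1.3}$$
This holds for each individual choice of $A,B,M,\omega$, and we identify the best contraction factor (Theorem 3.1). Condition (1.3) is strictly weaker than (1.2). We then prove three further results.

- For prescribed block sizes, including standard AVE, a scaled form of (1.3) is sufficient for Euclidean contraction and is necessary up to a factor $\pi/2$ in the size of $B$ (Theorem 3.2).
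- For three classes of splittings, the contraction factor is the true worst-case convergence factor (Theorem 3.3). In particular, the range of [16] is necessary, for every single matrix $A$, for global linear convergence with one factor for all cones.
- For symmetric $A$ and blockwise scalar $B$, an energy condition reduces global convergence to the positivity of one function (Theorem 3.4). This result can apply when (1.3) fails and when there are several solutions.

Several tools come from control theory. The link between quadratic stability and a resolvent bound is classical [6, 12], and such methods were applied to optimization algorithms in [13]. The set $\Sigma$ below is a spectral value set [7]. The Gaussian argument for Theorem 3.2 is that of the matrix cube theorem [2], and the nonnegative case of Theorem 3.3 uses the majorization argument for positive systems [8]. Those results allow arbitrary norm-bounded perturbations, whereas here $B$ is fixed and the only nonlinearity is $|\cdot|$. Necessity survives because every Householder reflection is a limit of Jacobians of circular cone absolute values.

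Section 2 collects the auxiliary results, Section 3 contains the convergence theory, Section 4 gives examples, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $\operatorname{sp}(\cdot)$ is the spectrum. We write $X\ge0$ for entrywise nonnegativity and $X\succ Y$ if $X-Y$ is symmetric positive definite. For $P\succ0$, the Euclidean norm $\|z\|_P$ is $(z^{\mathrm T}Pz)^{1/2}$.

## 2. Preliminaries

Let $x_+$ be the projection of $x$ onto $\mathcal L_\theta^m$, and let $x_-$ be the projection of $-x$ onto the dual cone. Then $x=x_+-x_-$ and $x_+^{\mathrm T}x_-=0$, and by definition $|x|=x_++x_-$. For $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}$ with $x_2\ne0$, put
$$p(x)=\Bigl(\cos\theta,\ \sin\theta\,\frac{x_2}{\|x_2\|}\Bigr),\qquad h(x)=\Bigl(\sin\theta,\ -\cos\theta\,\frac{x_2}{\|x_2\|}\Bigr).$$
The spectral decomposition of [27, 18] can be written as
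$$x=(p^{\mathrm T}x)\,p+(h^{\mathrm T}x)\,h,\qquad |x|=|p^{\mathrm T}x|\,p+|h^{\mathrm T}x|\,h, \tag{2.1}$$
where $p=p(x)$ and $h=h(x)$.

**Proposition 2.1.** *The map $x\mapsto|x|$ is nonexpansive, and it is the gradient of $\frac12x^{\mathrm T}|x|$.*

**Proof.** The projection is firmly nonexpansive, so $|x|=2x_+-x$ is nonexpansive. Also $x^{\mathrm T}|x|=\|x_+\|^2-\|x_-\|^2$, and the gradients of $\frac12\|x_+\|^2$ and $\frac12\|x_-\|^2$ are $x_+$ and $-x_-$. □

Let $\mathcal J_m$ be the closure of the set of all Jacobians of $|\cdot|$ at points of differentiability in $\mathbb R^m$, for all single cones $\mathcal L_\theta^m$.

**Proposition 2.2.** *The matrices $\pm I$ are Jacobians for every $\theta$, and $I-2hh^{\mathrm T}\in\mathcal J_m$ for every unit vector $h$. Consequently, if $\|u\|\le\|d\|$, then $u=Jd$ for some $J$ in the convex hull of $\mathcal J_m$.*

**Proof.** We have $|x|=x$ on the cone and $|x|=-x$ on its polar, and both sets have interior points. This gives $\pm I$ and settles the case $m=1$.

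Let $m\ge2$. By density and a change of sign, we may assume that $h=(\sin\theta,-w\cos\theta)$ with $0<\theta<\pi/2$ and $\|w\|=1$. Use this $\theta$ as the angle of the cone, and put $\phi(x)=x_1\sin\theta-\|x_2\|\cos\theta$. Then $\phi(x)=h(x)^{\mathrm T}x$ and $\nabla\phi(x)=h(x)$. On the open set where $\phi(x)<0<p(x)^{\mathrm T}x$, formula (2.1) gives $|x|=x-2\phi(x)\nabla\phi(x)$. The Jacobian there is
$$I-2h(x)h(x)^{\mathrm T}-2\phi(x)\nabla^2\phi(x).$$
Take $x=(\cos\theta,w\sin\theta)-th$ with $t>0$. Then $h(x)=h$, $p(x)^{\mathrm T}x=1$ and $\phi(x)=-t$. As $t\to0$ the Hessian stays bounded, so the Jacobian tends to $I-2hh^{\mathrm T}$.

If $\|u\|=\|d\|$ and $u\ne d$, the reflection with $h=(d-u)/\|d-u\|$ maps $d$ to $u$. Convex combinations give the rest of the ball. □

For real matrices $K,U,V$ of compatible sizes, with $K$ square and $V\neq0$, define the compact set
$$\Sigma(K,U,V)=\operatorname{sp}(K)\cup\{\lambda\in\mathbb C\setminus\operatorname{sp}(K):\|V(\lambda I-K)^{-1}U\|\ge1\}.$$
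For every $\lambda$ in this set there are vectors $z,u$ with
$$z\ne0,\qquad \lambda z=Kz+Uu,\qquad \|u\|\le\|Vz\|, \tag{2.2}$$
and they can be chosen real if $\lambda$ is real. Indeed, for $\lambda\in\operatorname{sp}(K)$ take an eigenvector $z$ and $u=0$. Otherwise take a leading right singular vector $u$ of $V(\lambda I-K)^{-1}U$ and $z=(\lambda I-K)^{-1}Uu$.

The next lemma is a standard fact of robust control.

**Lemma 2.1.** *Let $\rho_0=\max\{|\lambda|:\lambda\in\Sigma(K,U,V)\}$ and $\sigma>0$, and consider the property*
$$\|Kz+Uu\|_P\le\sigma\|z\|_P\quad\text{for all real }z,u\text{ with }\|u\|\le\|Vz\|. \tag{2.3}$$
*If $\sigma>\rho_0$, then (2.3) holds for some $P\succ0$. If (2.3) holds for some $P\succ0$, then $\sigma\ge\rho_0$.*

**Proof.** The discrete bounded real lemma [6] states the following. If $\rho(K)<1$ and $\|V(\lambda I-K)^{-1}U\|<1$ on $|\lambda|=1$, then some $P\succ0$ satisfies $\|Kz+Uu\|_P^2-\|z\|_P^2\le\|u\|^2-\|Vz\|^2$ for all $z,u$. Applying it to $(K/\sigma,U/\sigma,V)$ proves the first claim.

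Now assume (2.3). The form $\|Vz\|^2-\|u\|^2$ takes a positive value, so the S-lemma [22] gives $\tau\ge0$ with
$$\sigma^2\|z\|_P^2-\|Kz+Uu\|_P^2\ge\tau(\|Vz\|^2-\|u\|^2)$$
for all real $z,u$. Adding the inequalities for the real and imaginary parts extends this to complex vectors. Substituting (2.2) yields $|\lambda|\le\sigma$. □

**Lemma 2.2** (cf. [2])**.** *If $(g,g')$ is a centered Gaussian vector, then $\mathbb E\,\|g\|\|g'\|\ge\frac2\pi(\mathbb E\|g\|^2\,\mathbb E\|g'\|^2)^{1/2}$.*

**Proof.** We may assume that both second moments equal one. Then $\|g\|^2=\sum_jp_j\xi_j^2$ with standard normal $\xi_j$, $p_j\ge0$ and $\sum_jp_j=1$. By concavity, $\|g\|\ge\sum_jp_j|\xi_j|$, and the same applies to $g'$. Finally, jointly normal standard variables with correlation $c$ satisfy $\mathbb E|\xi\xi'|=\frac2\pi(\sqrt{1-c^2}+c\arcsin c)\ge\frac2\pi$. □

**Lemma 2.3** (Łojasiewicz inequality [4])**.** *Let $E$ be a continuously differentiable semialgebraic function with a critical point $\bar w$. Then there are $\tau\in(0,1)$ and $C>0$ such that $|E(w)-E(\bar w)|^\tau\le C\|\nabla E(w)\|$ near $\bar w$.*

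In particular, $E$ is locally constant on its critical set. That set is semialgebraic and has finitely many components, so $E$ has finitely many critical values.

## 3. Convergence of the generalized SOR-like iteration methods

From now on, $A=M-N$ with $M$ nonsingular, and $\omega>0$.

**Method 3.1** ([15])**.** Choose $x^{(0)},y^{(0)}\in\mathbb R^n$. For $k=0,1,\dots$, compute
$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega M^{-1}(Nx^{(k)}-y^{(k)}+b),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega B|x^{(k+1)}|.\end{cases}$$

Let $D$, $-L$ and $-U$ be the diagonal, strictly lower and strictly upper parts of $A$. The choices $M=A$, $D$, $D-L$, $\frac1\alpha D-L$ and $\frac1\alpha(D-\beta L)$ give the GSOR, GSOR-Jacobi, GSOR-Seidel, GSOR-SOR and GSOR-AOR methods, respectively.

Put $q=1-\omega$, $R=I-\omega M^{-1}A$, and
$$\mathcal K=\begin{pmatrix}R&-\omega M^{-1}\\0&qI\end{pmatrix},\qquad \mathcal U=\begin{pmatrix}0\\ \omega B\end{pmatrix},\qquad \mathcal V=\begin{pmatrix}R&-\omega M^{-1}\end{pmatrix}.$$
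With $z=(x,y)$, the method reads $z^{(k+1)}=\Phi(z^{(k)})$, where
$$\Phi(z)=\mathcal Kz+\mathcal U\,\bigl|\mathcal Vz+\omega M^{-1}b\bigr|+(\omega M^{-1}b,\,0). \tag{3.1}$$
The fixed points of $\Phi$ are the vectors $z^*=(x^*,B|x^*|)$ with $F(x^*)=0$. Define
$$Q(\lambda)=(\lambda-q)\bigl((\lambda-1)M+\omega A\bigr),\qquad G(\lambda)=\omega^2\lambda\,Q(\lambda)^{-1}B .$$
Back substitution gives $\mathcal V(\lambda I-\mathcal K)^{-1}\mathcal U=-G(\lambda)$. The central quantity of this paper is
$$\rho_*=\max_{\lambda\in\Sigma}|\lambda|,\qquad \Sigma=\Sigma(\mathcal K,\mathcal U,\mathcal V)=\operatorname{sp}(\mathcal K)\cup\{\lambda\notin\operatorname{sp}(\mathcal K):\|G(\lambda)\|\ge1\}.$$
Here $\operatorname{sp}(\mathcal K)=\{q\}\cup\operatorname{sp}(R)$. The function $G$ is analytic for $|\lambda|>\rho(\mathcal K)$ and vanishes at infinity. By the maximum principle, $\rho_*<1$ is therefore equivalent to (1.3).

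Suppose that $|\cdot|$ has the Jacobian $J$ at a point $x^*$. For $b=Ax^*+B|x^*|$, the vector $z^*=(x^*,B|x^*|)$ is a fixed point, and
$$\Phi'(z^*)=\mathcal K_J:=\mathcal K+\mathcal UJ\mathcal V. \tag{3.2}$$
The determinant formula for a low-rank update gives the polynomial identity
$$\det(\lambda I-\mathcal K_J)=\det\bigl(Q(\lambda)+\omega^2\lambda BJ\bigr)/\det M. \tag{3.3}$$

**Theorem 3.1.** *Let $A,B,M,\omega$ be given, and let $\sigma>0$.*

*(1) If $\sigma>\rho_*$, there is $P\succ0$ such that, for every cone and every $b$,*
$$\|\Phi(z)-\Phi(z')\|_P\le\sigma\|z-z'\|_P\quad\text{for all }z,z'. \tag{3.4}$$

*(2) Suppose that some $P\succ0$ satisfies, for every single cone, every $b$ and every fixed point $z^*$,*
$$\|\Phi(z)-z^*\|_P\le\sigma\|z-z^*\|_P\quad\text{for all }z. \tag{3.5}$$
*Then $\sigma\ge\rho_*$.*

*Hence Method 3.1 contracts the error in a Euclidean norm, with norm and factor independent of the cone and of $b$, if and only if (1.3) holds. In that case (1.1) has a unique solution for every cone and every $b$, and the method converges to it from any starting point, with error $O(\sigma^k)$ for every $\sigma>\rho_*$.*

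**Proof.** (1) By (3.1), $\Phi(z)-\Phi(z')=\mathcal K(z-z')+\mathcal Uu$, where
$$u=|\mathcal Vz+\omega M^{-1}b|-|\mathcal Vz'+\omega M^{-1}b| .$$
Proposition 2.1, applied to each block, gives $\|u\|\le\|\mathcal V(z-z')\|$. Now use Lemma 2.1.

(2) Differentiating (3.5) at the fixed points in (3.2) shows that the operator norm satisfies $\|\mathcal K_J\|_P\le\sigma$ for every Jacobian $J$. This norm is a continuous convex function of $J$, so the bound holds on the convex hull of $\mathcal J_n$. If $\|u\|\le\|\mathcal Vz\|$, Proposition 2.2 provides $J$ in this hull with $u=J\mathcal Vz$. Therefore
$$\|\mathcal Kz+\mathcal Uu\|_P=\|\mathcal K_Jz\|_P\le\sigma\|z\|_P,$$
and Lemma 2.1 gives $\sigma\ge\rho_*$.

The final assertions follow from (1), (2) and Banach's fixed point theorem. □

**Corollary 3.1.** *Let $t_0$ be the larger root of $(t-\|R\|)(t-|q|)=\omega^2\|M^{-1}B\|\,t$. Then $\rho_*\le t_0\le\rho(T)$. In particular, (1.3) follows from (1.2), and also from the hypothesis of either Theorem 3.1 or Theorem 3.2 of [15].*

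**Proof.** We have $t_0\ge\max\{\|R\|,|q|\}\ge\rho(\mathcal K)$. For $|\lambda|>t_0$,
$$\|G(\lambda)\|=\frac{\omega^2|\lambda|}{|\lambda-q|}\,\|(\lambda I-R)^{-1}M^{-1}B\|\le\frac{\omega^2|\lambda|\,\|M^{-1}B\|}{(|\lambda|-|q|)(|\lambda|-\|R\|)}<1 .$$
Thus $\rho_*\le t_0$. The characteristic equation of $T$ arises from the equation for $t_0$ by increasing $\|R\|$ to $|q|+\omega\eta$ and $\|M^{-1}B\|$ to $\xi\zeta$. This cannot decrease the larger root. Finally, (1.2) says precisely that $t_0<1$, and both theorems of [15] assume conditions that imply $\rho(T)<1$. □

If the block sizes are known, they can be exploited. Let $\mathcal S$ be the set of matrices $\operatorname{diag}(s_1I_{n_1},\dots,s_rI_{n_r})$ with all $s_i>0$.

**Theorem 3.2.** *Fix $n_1,\dots,n_r$, and consider only cones with these block sizes.*

*(1) If $\rho(\mathcal K)<1$ and $\max_{|\lambda|=1}\|SG(\lambda)S^{-1}\|<1$ for some $S\in\mathcal S$, then there are $P\succ0$ and $\sigma<1$ such that (3.4) holds for all angles and all $b$.*

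*(2) If there are $P\succ0$ and $\sigma<1$ such that (3.5) holds for all angles, all $b$ and all fixed points, then $\rho(\mathcal K)<1$ and $\max_{|\lambda|=1}\|SG(\lambda)S^{-1}\|<\pi/2$ for some $S\in\mathcal S$.*

**Proof.** (1) The vector $u$ in the proof of Theorem 3.1(1) also satisfies $\|Su\|\le\|S\mathcal V(z-z')\|$. Apply Lemma 2.1 to $(\mathcal K,\mathcal US^{-1},S\mathcal V)$.

(2) Let $\mathcal U_i$ be the block columns of $\mathcal U$ and $\mathcal V_i$ the block rows of $\mathcal V$. Repeating the proof of Theorem 3.1(2) with block diagonal Jacobians gives
$$\|\mathcal Kz+\mathcal Uu\|_P\le\sigma\|z\|_P\quad\text{whenever }\|u_i\|\le\|\mathcal V_iz\|\text{ for all }i .$$
Taking $u=0$ shows that $\rho(\mathcal K)<1$. The change of variables $z\mapsto P^{1/2}z$ does not affect $G$, so we may assume that $P=I$. Maximizing over $u$ then gives, for all $w,z$,
$$w^{\mathrm T}\mathcal Kz+\sum_i\|\mathcal U_i^{\mathrm T}w\|\,\|\mathcal V_iz\|\le\frac\sigma2(\|w\|^2+\|z\|^2). \tag{3.6}$$

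Let $(w,z)$ be centered Gaussian with a covariance matrix $X$ of trace one, and put
$$H(X,s)=\mathbb E\Bigl[w^{\mathrm T}\mathcal Kz+\frac1\pi\sum_i\bigl(s_i^{-2}\|\mathcal U_i^{\mathrm T}w\|^2+s_i^2\|\mathcal V_iz\|^2\bigr)\Bigr].$$
Taking expectations in (3.6) and using Lemma 2.2 gives $\inf_sH(X,s)\le\sigma/2$. The function $H$ is linear in $X$, which ranges over a compact convex set, and it is continuous and convex in $s\in(0,\infty)^r$. By the minimax theorem [24], $\inf_s\max_XH\le\sigma/2$. Hence there are $S\in\mathcal S$ and $\sigma'<1$ with $H(X,s)\le\sigma'/2$ for all $X$.

Taking $X$ of rank one and using the arithmetic–geometric mean inequality, we obtain
$$w^{\mathrm T}\mathcal Kz+\frac2\pi\|S^{-1}\mathcal U^{\mathrm T}w\|\,\|S\mathcal Vz\|\le\sigma'\qquad(\|w\|=\|z\|=1).$$
This is (2.3), with $P=I$ and factor $\sigma'$, for the triple $(\mathcal K,\frac2\pi\mathcal US^{-1},S\mathcal V)$. Lemma 2.1 gives $\frac2\pi\|SG(\lambda)S^{-1}\|<1$ on $|\lambda|=1$. □

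For standard AVE with $M=A$ and $\omega=1$, we have $G(\lambda)=A^{-1}B/\lambda$. Scaling by Perron vectors shows that part (1) then contains the entrywise condition $\rho(|A^{-1}B|)<1$ of [23].

We next turn from contraction to the actual speed of convergence. For a cone $\mathcal L$, let $\gamma_{\mathcal L}$ be the infimum of all $\sigma>0$ with the following property: for every $b$ and every fixed point $z^*$, there is a constant $c$ such that
$$\|z^{(k)}-z^*\|\le c\,\sigma^k\|z^{(0)}-z^*\|\quad\text{for all }k\text{ and all }z^{(0)}. \tag{3.7}$$
The *worst-case convergence factor* is $\gamma=\sup_{\mathcal L}\gamma_{\mathcal L}$. It does not depend on the choice of norm.

**Theorem 3.3.** *For all $A,B,M,\omega$,*
$$\max\{|\lambda|:\lambda\in\Sigma\cap\mathbb R\}\le\gamma\le\rho_*. \tag{3.8}$$
*Moreover, $\gamma=\rho_*$ in each of the following cases:*

*(I) $M=A$;*

*(II) $\omega\le1$, $M^{-1}N\ge0$, and $M^{-1}BO\ge0$ for some orthogonal matrix $O$;*

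*(III) $A$ is symmetric, $M\succ0$, and $B=\mu I$.*

*In case (III), $\gamma_{\mathcal L}=\rho_*$ for every cone. In all three cases, $\gamma<1$ if and only if*
$$\omega<2,\qquad\rho(R)<1,\qquad\|A^{-1}B\|<1,\qquad\omega^2\|(2M-\omega A)^{-1}B\|<2-\omega. \tag{3.9}$$

**Proof.** The upper bound in (3.8) follows from Theorem 3.1(1).

For the lower bound, differentiate (3.7) at a fixed point as in (3.2). This gives $\|\mathcal K_J^k\|\le c\sigma^k$ for all $k$, so
$$\rho(\mathcal K_J)\le\gamma_{\mathcal L}\quad\text{for every Jacobian }J\text{ belonging to }\mathcal L. \tag{3.10}$$
By continuity and Proposition 2.2, $\rho(\mathcal K_J)\le\gamma$ for $J=I$ and for every reflection $J=I-2hh^{\mathrm T}$.

Let $\lambda$ be real with $|\lambda|>\gamma$. Then $\det(I-\lambda^{-1}\mathcal K_J)>0$ for all these $J$. With $Y=\mathcal V(\lambda I-\mathcal K_I)^{-1}\mathcal U$, we obtain
$$1+2h^{\mathrm T}Yh=\frac{\det(\lambda I-\mathcal K_{I-2hh^{\mathrm T}})}{\det(\lambda I-\mathcal K_I)}>0\qquad(\|h\|=1).$$
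Suppose that $\lambda\in\Sigma$. Take real $z,u$ as in (2.2), and put $d=\mathcal Vz$ and $w=u-d$. Then $(\lambda I-\mathcal K_I)z=\mathcal Uw$, so $w\ne0$ and $d=Yw$. It follows that
$$\|u\|^2-\|d\|^2=\|w\|^2+2w^{\mathrm T}Yw>0,$$
which contradicts (2.2). This proves (3.8).

We claim that, in each of the three cases, $\mathcal K$ has a real eigenvalue of modulus $\rho(\mathcal K)$ and
$$\max_{|\lambda|=t}\|G(\lambda)\|=\max\{\|G(t)\|,\|G(-t)\|\}\qquad\text{for all }t>\rho(\mathcal K). \tag{3.11}$$

In case (I), $\operatorname{sp}(\mathcal K)=\{q\}$ and $\|G(\lambda)\|=\omega^2|\lambda|\,\|A^{-1}B\|/|\lambda-q|^2$, so the claim is immediate.

In case (II), $q\ge0$ and $R=qI+\omega M^{-1}N\ge0$. The Perron–Frobenius theorem gives the real eigenvalue. Furthermore,
$$G(\lambda)O=\omega^2\Bigl(\sum_{j\ge0}q^j\lambda^{-j}\Bigr)\Bigl(\sum_{j\ge0}R^j\lambda^{-j-1}\Bigr)M^{-1}BO$$
is a series in $\lambda^{-1}$ with nonnegative coefficients. Its entries are bounded in modulus by those of $G(|\lambda|)O$. Hence $\|G(\lambda)\|\le\|G(|\lambda|)\|$.

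In case (III), $R$ is similar to the symmetric matrix $M^{-1/2}(M-\omega A)M^{-1/2}$. So $\mathcal K$ has real spectrum, and $Q(\pm t)\succ0$ for $t>\rho(\mathcal K)$. For a unit vector $v\in\mathbb C^n$, put $m_v=v^*Mv$ and $c_v=v^*(M-\omega A)v$. These numbers are real and satisfy $|c_v|<tm_v$. On the circle $|\lambda|=t$,
$$|v^*Q(\lambda)v|^2=|\lambda-q|^2\,|\lambda m_v-c_v|^2$$
is a product of two positive affine functions of $\operatorname{Re}\lambda\in[-t,t]$. Its logarithm is concave, so it is smallest at $\lambda=t$ or $\lambda=-t$. Consequently,
$$\|Q(\lambda)v\|\ge|v^*Q(\lambda)v|\ge\min_\pm\lambda_{\min}(Q(\pm t)).$$
Since $G(\lambda)=\omega^2\mu\lambda Q(\lambda)^{-1}$, this proves (3.11).

By the claim, $\Sigma$ contains a real point $\lambda_*$ of modulus $\rho_*$, and (3.8) gives $\gamma=\rho_*$. Condition (3.9) follows from (1.3) and (3.11), because
$$G(1)=A^{-1}B,\qquad G(-1)=-\frac{\omega^2}{2-\omega}(2M-\omega A)^{-1}B .$$

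It remains to treat a fixed cone in case (III). If $\mu=0$, then $\mathcal K_I=\mathcal K$ and (3.10) applies. Let $\mu\neq0$. Then $G(\lambda)=\omega^2\mu\frac{\lambda}{\lambda-q}(\lambda I-R)^{-1}M^{-1}$ has a pole of modulus $\rho(\mathcal K)$. Thus $\rho_*>\rho(\mathcal K)$, and $\|G(\lambda_*)\|=1$ by the maximality of $|\lambda_*|$. The real symmetric matrix $G(\lambda_*)$ therefore has the eigenvalue $1$ or $-1$. By (3.3), $\lambda_*$ is an eigenvalue of $\mathcal K_{-I}$ or $\mathcal K_I$. Both $\pm I$ are Jacobians for every cone, so (3.10) gives $\gamma_{\mathcal L}\ge\rho_*$. □

**Corollary 3.2.** *(a) For the GSOR method, with $\nu=\|A^{-1}B\|$,*
$$\gamma=\tfrac14\Bigl(\omega\sqrt\nu+\sqrt{\omega^2\nu+4|1-\omega|}\Bigr)^2 .$$
*Thus $\gamma<1$ if and only if $\nu<1$ and $\omega<2/(1+\sqrt\nu)$.*

*(b) Let $A$ have positive diagonal and nonpositive off-diagonal entries, and let $B$ be diagonal, nonnegative or nonpositive. Consider the GSOR-AOR method with $0\le\beta\le\alpha\le1$, $\alpha>0$ and $\omega\le1$; this includes GSOR-Jacobi and GSOR-Seidel. Then $\gamma<1$ if and only if $A$ is a nonsingular M-matrix and $\|A^{-1}B\|<1$.*

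*(c) In case (III), for any fixed cone, $\gamma_{\mathcal L}<1$ if and only if*
$$\omega<2,\qquad A\succ|\mu|I,\qquad(2-\omega)(2M-\omega A)\succ\omega^2|\mu|I .$$

**Proof.** (a) Here $\Sigma=\{\lambda:|\lambda-q|^2\le\omega^2\nu|\lambda|\}$. So $\sqrt{\rho_*}$ is the larger root of $t^2-\omega\sqrt\nu\,t-|q|=0$.

(b) We have $M^{-1}\ge0$ and $N\ge0$, and case (II) applies with a diagonal sign matrix $O$. In that case $\|G(-1)\|\le\|G(1)\|$ when $\rho(\mathcal K)<1$, and $\rho(R)=q+\omega\rho(M^{-1}N)$. By the regular splitting theorem [3], $\rho(M^{-1}N)<1$ exactly when $A$ is a nonsingular M-matrix.

(c) The inequality $\rho(R)<1$ is equivalent to $A\succ0$ and $2M-\omega A\succ0$. Now apply (3.9). □

The expression in (a) was obtained in [16] as an upper bound for standard AVE. The new point is that it is the exact value of $\gamma$ for every pair $(A,B)$.

Case (III) excludes the nonsymmetric matrix $M=D-L$ of the GSOR-Seidel method. Our last theorem covers it and does not rely on contraction. For $B=0$ and $\omega=1$, it reduces to the Householder–John theorem; see [20]. Part (2) is an analogue of Pang's copositivity criterion for symmetric complementarity problems [21]. The function $f$ in the proof has been used for standard AVE, for example in [17]. Augmenting an objective by a memory term is familiar from inertial methods [19], and the finite length argument follows [1].

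**Theorem 3.4.** *Fix a cone. Let $A$ be symmetric, $B=\operatorname{diag}(\mu_1I_{n_1},\dots,\mu_rI_{n_r})$, and $\widehat B=\operatorname{diag}(|\mu_1|I_{n_1},\dots,|\mu_r|I_{n_r})$. Assume that $0<\omega<2$ and*
$$M+M^{\mathrm T}-\omega A\succ\kappa\widehat B,\qquad \kappa=\max\Bigl\{2-\omega,\ \frac{\omega^2}{2-\omega}\Bigr\}. \tag{3.12}$$

*(1) For any $b$ and any starting point, either $\|x^{(k)}\|\to\infty$ or $z^{(k)}$ converges to a fixed point of $\Phi$.*

*(2) Method 3.1 converges to a solution of (1.1) for every $b$ and every starting point if and only if*
$$x^{\mathrm T}(Ax+B|x|)>0\quad\text{for all }x\ne0. \tag{3.13}$$

*(3) For each $\omega\in(0,2)$, statements (1) and (2) become false in general if $\kappa$ is replaced by a smaller number.*

**Proof.** Let $f(x)=\frac12x^{\mathrm T}(Ax+B|x|)-b^{\mathrm T}x$. By Proposition 2.1, $\nabla f=F$ and
$$f(x+d)\le f(x)+F(x)^{\mathrm T}d+\tfrac12d^{\mathrm T}(A+\widehat B)d. \tag{3.14}$$
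Put $d_k=x^{(k+1)}-x^{(k)}$ and $v_k=y^{(k)}-B|x^{(k)}|$. Method 3.1 becomes
$$F(x^{(k)})=-\omega^{-1}Md_k-v_k,\qquad v_{k+1}=q\bigl(v_k-B(|x^{(k+1)}|-|x^{(k)}|)\bigr). \tag{3.15}$$

Since $\kappa=\omega(1+|q|)/(1-|q|)$, we can choose $s\in(|q|,1)$ and $W=\widehat B+\varepsilon I$ with $\varepsilon>0$ such that
$$M+M^{\mathrm T}-\omega A\succ\omega\,\frac{1+s}{1-s}\,W. \tag{3.16}$$
Define
$$E(x,v)=f(x)+\frac1{2s}\|v\|_{W^{-1}}^2,\qquad w_k=(x^{(k)},v_k),$$
and write $a_k=\|v_k\|_{W^{-1}}$, $t_k=\|d_k\|_W$ and $g_k=a_k+t_k$. Proposition 2.1 and (3.15) give $a_{k+1}\le|q|g_k$. From (3.14)–(3.16),
$$\begin{aligned}E(w_{k+1})-E(w_k)&\le-\frac{s}{1-s}t_k^2+a_kt_k+\frac{q^2g_k^2-a_k^2}{2s}\\&=-\frac{1+s}{2s(1-s)}\bigl((1-s)a_k-st_k\bigr)^2-\frac{s^2-q^2}{2s}g_k^2 .\end{aligned}$$
Together with (3.15), this yields constants $c,C>0$ such that
$$E(w_k)-E(w_{k+1})\ge cg_k^2,\qquad\|\nabla E(w_k)\|\le Cg_k,\qquad\|w_{k+1}-w_k\|\le Cg_k. \tag{3.17}$$

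(1) Suppose that $x^{(k)}$ has a cluster point $\bar x$. Since $E\ge f$, the nonincreasing sequence $E(w_k)$ is bounded below. Hence $g_k\to0$. It follows that $\bar w=(\bar x,0)$ is a cluster point of $w_k$ and a critical point of $E$, and that $\Delta_k:=E(w_k)-E(\bar w)$ decreases to zero.

If some $\Delta_k$ vanishes, the sequence is eventually constant by (3.17). Otherwise we apply Lemma 2.3, noting that $E$ is continuously differentiable and semialgebraic. Whenever $w_k$ lies in a suitable ball around $\bar w$,
$$\Delta_k^{1-\tau}-\Delta_{k+1}^{1-\tau}\ge(1-\tau)\Delta_k^{-\tau}cg_k^2\ge c'\|w_{k+1}-w_k\|$$
with a constant $c'>0$. Choose $k_0$ so that $\|w_{k_0}-\bar w\|+\Delta_{k_0}^{1-\tau}/c'$ is less than the radius of the ball. By induction, all later iterates stay in the ball, and the sum of their step lengths is finite. Thus $w_k\to\bar w$. Since $F(\bar x)=0$, the limit $(\bar x,B|\bar x|)$ of $z^{(k)}$ is a fixed point.

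(2) If (3.13) holds, then $f$ is coercive by homogeneity. As $f(x^{(k)})\le E(w_0)$, the iterates are bounded, and (1) applies.

Conversely, suppose that $u\ne0$ violates (3.13), and take $b=u$. Then $f(tu)\to-\infty$ as $t\to\infty$. Since $f$ has finitely many critical values, we can choose $x^{(0)}=tu$ with $f(x^{(0)})$ below all of them. Put $y^{(0)}=B|x^{(0)}|$. Then $f(x^{(k)})\le E(w_0)=f(x^{(0)})$ for all $k$, so the iterates cannot converge to a solution.

(3) Let $\kappa'<\kappa$. The maximum of $\omega(1-q^2)/|\lambda-q|^2$ on the unit circle is $\kappa$. Choose $\lambda\ne1$ on the circle at which this quantity exceeds $\kappa'$, and put
$$\chi=-\frac{2\omega}{\lambda-1}-\frac{\omega^2\lambda}{(\lambda-1)(\lambda-q)},\qquad M=\begin{pmatrix}\operatorname{Re}\chi&-\operatorname{Im}\chi\\ \operatorname{Im}\chi&\operatorname{Re}\chi\end{pmatrix},\qquad A=2I,\quad B=I .$$
Partial fractions and $\operatorname{Re}\frac1{\lambda-1}=-\frac12$ give
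$$2\operatorname{Re}\chi-2\omega=\frac{\omega(1-q^2)}{|\lambda-q|^2}.$$
Hence $M$ is nonsingular and $M+M^{\mathrm T}-\omega A\succ\kappa'I$. Condition (3.13) holds as well.

On the other hand, $\chi$ is an eigenvalue of $M$, and $(\lambda-q)((\lambda-1)\chi+2\omega)+\omega^2\lambda=0$. By (3.3), $\lambda$ is an eigenvalue of $\mathcal K_I$. Choose $b$ so that the solution lies in the interior of the cone. Near the fixed point, $\Phi$ is then affine with matrix $\mathcal K_I$. Since $|\lambda|=1$ and $\lambda\ne1$, there are bounded orbits that do not converge. □

**Corollary 3.3.** *Let $A$ and $B$ be as in Theorem 3.4, with $A\succ\widehat B$. For all $\alpha,\omega\in(0,1]$, all angles and all $b$, the GSOR-SOR method converges from any starting point to the unique solution of (1.1). In particular, this holds for GSOR-Seidel.*

**Proof.** We have $D\succ\widehat B$, and therefore
$$M+M^{\mathrm T}-\omega A=(2/\alpha-1)D+(1-\omega)A\succ(2-\omega)\widehat B .$$
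By Proposition 2.1, $F$ is strongly monotone. This gives both (3.13) and uniqueness. □

## 4. Numerical examples

The quantities in this section are evaluated from closed formulas; no machine experiments are reported.

**Example 4.1.** Consider GSOR-Jacobi with
$$A=\begin{pmatrix}1&-8/3\\0&1\end{pmatrix},\qquad B=\mu I .$$
For $v=(1,1)/\sqrt2$, we have $v^{\mathrm T}Rv=1+\omega/3$. Thus $\|R\|>1$, and both (1.2) and the hypotheses of [15] fail for every $\omega$ and every $\mu$.

However, $\|A^{-1}\|=3$. By Corollary 3.2(b), for each $\omega\in(0,1]$ we have $\gamma<1$ exactly when $|\mu|<1/3$. For $\omega=1$, the smallest singular value of $\lambda I-N$ is $\sqrt{16/9+|\lambda|^2}-4/3$. This gives the exact factor $\gamma=\sqrt{\mu^2+8|\mu|/3}$.

**Example 4.2.** In [15, Example 4.2, Case (2), Table 4], $B=I/10$ and $A$ is the Kronecker sum of three copies of
$$\operatorname{tridiag}(-1-2\delta,\ 2+2\delta,\ -1)\in\mathbb R^{l\times l},\qquad\delta=\frac5{l+1}.$$
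This is a nonsingular M-matrix. The smallest eigenvalue of its symmetric part is $6(1+\delta)(1-\cos\frac\pi{l+1})$, which is about $0.563$ for $l=8$ and $0.132$ for $l=16$. So $\|A^{-1}B\|<1$ for these sizes. By Corollary 3.2(b), GSOR-Jacobi and GSOR-Seidel converge for every cone, every $b$ and every $\omega\in(0,1]$.

The smallest eigenvalue of $A$ itself is $6(1+\delta)-6\sqrt{1+2\delta}\cos\frac\pi{l+1}$, which is about $0.091$ for $l=32$ and $0.060$ for $l=40$. In these cases $\|G(1)\|>1$, and (3.8) gives $\gamma\ge1$ for every splitting and every $\omega$. The convergence observed in [15] at these sizes therefore cannot be explained by a global estimate (3.7) with one $\sigma<1$ for all cones and all $b$.

**Example 4.3.** Let $A=2I$, $B=I$, $\omega=1$, and
$$M=\begin{pmatrix}2&-2\\2&2\end{pmatrix}.$$
The set $\Sigma$ is the union of the discs $|(\lambda-1)(2\pm2\mathrm i)+2|\le1$, so $\rho_*=3/\sqrt8>1$. Nevertheless, $M+M^{\mathrm T}-A=2I\succ I$ and (3.13) holds. By Theorem 3.4, the method converges for every cone and every $b$. Thus (1.3) is not necessary for convergence in general.

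**Example 4.4.** Let $n_1=n_2=1$, $B=I$, and
$$A=\begin{pmatrix}2&3/2\\3/2&2\end{pmatrix}.$$
For $b=(-5/2,-5/2)$, equation (1.1) has the solutions $(-1,-1)$, $(-5,5/3)$ and $(5/3,-5)$. The iteration is therefore not a contraction in any norm.

For GSOR-Seidel with $\omega=1$, condition (3.12) reads $2I\succ I$. On the four quadrants, $x^{\mathrm T}(Ax+|x|)$ equals $c_1x_1^2+3x_1x_2+c_2x_2^2$ with $c_i\in\{1,3\}$. The pair $c_1=c_2=1$ occurs only where $x_1x_2\ge0$, and the other three forms are positive definite. Hence (3.13) holds, and the method converges to a solution for every $b$ and every starting point.

## 5. Concluding remarks

Condition (1.3) is the weakest possible hypothesis for the cone-independent Euclidean contraction established in [15], and $\rho_*$ is the infimum of the attainable factors. For three classes of splittings, $\rho_*$ is also the true worst-case convergence factor. For symmetric $A$ and blockwise scalar $B$, the energy condition (3.12) reaches problems for which no contraction exists.

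We have not characterized convergence for arbitrary data, and Example 4.3 shows that (1.3) does not do so. When no point of maximal modulus in $\Sigma$ is real, our results give only the bounds (3.8) for $\gamma$. Finding the exact factor in that case, and a convergence rate in Theorem 3.4, remain open problems.
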